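\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[linewidth=1pt]{mdframed}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ar}[1]{\|#1\|}
\newcommand{\clos}{\overline{\Gamma^{\cap}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\mon}{\mathrm{mon}}

\title{Partition functions of generalized pattern-based energies\\ over a semiring: the exponent is $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

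\begin{document}
\maketitle

\begin{abstract}
A generalized pattern-based energy charges a word of length $n$ over a domain $D$ for every segment that satisfies a predicate from a constraint language $\Gamma$. For languages of cartesian products, Takhanov computed its partition function over any commutative semiring with $\cO(nd^2K^2)$ operations. Here $d=|D|$, and $K=|\clos|$ is the size of the closure of $\Gamma$ under prefixes and intersections.

We reduce this to $\cO\big(n(dK+d^{1/4}K^{5/4})\big)$ operations. Over a ring, and for minimization with non-positive weights, $\cO(nd^{1/4}K^{5/4})$ operations suffice.

We also prove unconditional lower bounds for algorithms that use only the two semiring operations. They show that the first bound is optimal up to a constant factor for $2\le d\le K^{1/3}$, and up to a factor $d^{\eta}$, for every fixed $\eta>0$, for $K^{1/3}\le d\le K$. In particular, the worst-case complexity of such algorithms over a fixed domain is $\Theta(nK^{5/4})$.
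\end{abstract}

\section{Introduction}

In a valued constraint satisfaction problem one minimizes a sum of local cost functions over all assignments of values from a finite domain $D$. Sequence labeling leads to instances whose variables $x_1,\dots,x_n$ lie on a line and whose cost functions look at segments $x_{i:j}=x_i\cdots x_j$. Generic dynamic programming is exponential in the length of the segments. This can be avoided for \emph{pattern-based potentials}, where each cost function tests whether a segment equals a given word~\cite{Ye,KP,TK}.

Takhanov~\cite{T} studied the generalization in which words are replaced by predicates from a finite language $\Gamma$:
\begin{equation}\label{eq:energy}
E(x)=\sum_{\varrho\in\Gamma}\ \sum_{\substack{[i,j]\subseteq[1,n]\\ j-i+1=\ar{\varrho}}}c^{\varrho}_{ij}\cdot[x_{i:j}\in\varrho],\qquad x\in D^n .
\end{equation}
Here $\ar{\varrho}$ is the arity of $\varrho$ and $[\cdot]$ is the Iverson bracket. The language is \emph{simple} if each of its predicates is a cartesian product of subsets of $D$. This covers patterns with wildcards and with classes of letters. Both $\min_xE(x)$ and $\sum_xe^{-E(x)}$ are partition functions over a commutative semiring.

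The complexity parameter introduced in~\cite{T} is the size of the closure $\clos$ of $\Gamma$ under prefixes and intersections. We write
\[
d=|D|,\qquad K=|\clos|,\qquad l_{\max}=\max_{\varrho\in\Gamma}\ar{\varrho}.
\]
The main result of~\cite{T} is that, for a simple language, $\cO(nd^2K^2)$ operations suffice over every commutative semiring. For minimization with non-positive weights, the bounds given there are $\cO(ndKl_{\max}^2)$ and $\cO(nK^2)$.

We determine how the complexity depends on $d$ and $K$. All our results concern simple languages, and they are as follows.
\begin{itemize}
\item Over every commutative semiring, the partition function can be computed with $\cO\big(n(dK+d^{1/4}K^{5/4})\big)$ operations (Theorem~\ref{th:main}).
\item Over a commutative ring, and for the minimization of~\eqref{eq:energy} with non-positive weights, the bound is $\cO(nd^{1/4}K^{5/4})$ (Theorems~\ref{th:main} and~\ref{th:neg}).
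\item For all $2\le d\le K$, some language forces every semiring circuit to have size $\Omega(nd^{1/4}K^{5/4})$ (Theorem~\ref{th:lb1}).
\item For every fixed $\eta>0$ and all $2\le d\le K$, some language forces size $\Omega(nd^{1-\eta}K)$ (Theorem~\ref{th:lb2}).
\end{itemize}
Thus neither term of the first bound can be improved polynomially, and a bound linear in $K$ is impossible even for $d=2$. The lower bounds hold separately for $(\min,+)$ and for $(+,\times)$, and they do not assume that the positions are processed from left to right.

\section{Related work}

For ordinary patterns with $P$ distinct prefixes, Ye et al.~\cite{Ye} gave an algorithm that can be implemented with $\cO(ndP)$ operations. Takhanov and Kolmogorov~\cite{TK} obtained $\cO(nP)$ over rings and $\cO(nP\log P)$ over semirings. Non-positive weights were treated by Komodakis and Paragios~\cite{KP}. In that setting the suffix order on the prefixes is a tree. For simple languages it can contain an arbitrary finite lattice, which is the source of the difficulty. A parameter similar in spirit to $K$, the ps-width of a CNF formula, is due to S{\ae}ther, Telle and Vatshelle~\cite{STV}. Their running time along a linear order is quadratic in the width.

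\subsection{A connection with automata and zeta transforms}

Occurrences of patterns can be tracked by a deterministic automaton, as in the Aho--Corasick algorithm~\cite{AC}. Papay, Klinger and Pad\'o~\cite{PKP} use this for exact inference with regular patterns. For a simple language the states can be taken from $\clos$, so the transitions cost $\cO(dK)$ per position. At each position, however, every state also needs the product of the weights of all predicates that it matches. Direct evaluation gives $\cO(nK(d+|\Gamma|))$ in total, which is still quadratic in $K$ in the worst case.

These products form a zeta transform on the closure. Bj\"orklund et al.~\cite{BHK} compute the zeta and M\"obius transforms of a lattice with $v$ elements and $k$ join-irreducibles in $\cO(vk)$ operations. Sharper bounds are known for special classes of lattices~\cite{KKW}. Combining the method of~\cite{BHK} with the automaton gives $\cO(ndKl_{\max})$. We regard these two consequences of known methods as the baseline and claim no novelty for them. On the binary languages of Section~\ref{sec:plane} they are of order $nK^2$ and $nK^{3/2}$, respectively.

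Our main new tool is a transform of cost $\cO(d^{1/4}K^{5/4})$ for all arities (Theorem~\ref{th:zeta}). It uses prefix closedness as well as the lattice structure. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Method & Number of operations (simple $\Gamma$)\\
\hline
\cite{T}, any semiring & $\cO(nd^2K^2)$\\
\cite{T}, non-positive weights & $\cO(nK\min\{K,\,dl_{\max}^2\})$\\
automaton, direct products & $\cO(nK(d+|\Gamma|))$\\
automaton with~\cite{BHK} & $\cO(ndKl_{\max})$\\
\hline
Algorithm~\ref{alg:gen}, any semiring & $\cO\big(nK(d+\min\{(dK)^{1/4},\,dl_{\max}\})\big)$\\
Algorithm~\ref{alg:gen}, ring & $\cO\big(nK\min\{(dK)^{1/4},\,dl_{\max}\}\big)$\\
Algorithm~\ref{alg:neg}, non-positive weights & $\cO\big(nK\min\{(dK)^{1/4},\,dl_{\max}\}\big)$\\
\hline
worst case for semiring circuits, $d\le K$ & $\Omega\big(nK(d^{1-\eta}+(dK)^{1/4})\big)$\\
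\hline
\end{tabular}
\caption{Earlier and new bounds.}\label{tab}
\end{table}

\subsection{Circuits without subtraction}

Our lower bounds use the exchange argument for monotone circuits, as in Jerrum and Snir~\cite{JS}. The use of point--line incidences to prevent the sharing of gates goes back to Nechiporuk~\cite{N}. The survey~\cite{JSe} covers this method, the related charging arguments for all-ones submatrices, and the transposition principle. The second lower bound starts from the unambiguous DNFs of G\"o\"os~\cite{G} and Balodis et al.~\cite{BBGJK}, and like those papers it composes a DNF with a gadget. Sunflowers were used to analyze such compositions in~\cite{LMMPZ}. The additional requirement here is that the whole closure of the hard language has to stay small.

\section{Summation and minimization problems}

Throughout, $d\ge2$ and $\Gamma$ is a nonempty simple language whose predicates are nonempty and have positive arity. We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. Let $\Lambda$ consist of the triples $(\varrho,i,j)$ with $\varrho\in\Gamma$, $[i,j]\subseteq[1,n]$ and $j-i+1=\ar{\varrho}$. Let $\cR=(R,\oplus,\otimes)$ be a commutative semiring with zero $\mathbb O$ and unit $\mathds 1$. We keep the problem names of~\cite{T}.

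\begin{mdframed}
The problem $PPSS(\Gamma,\cR)$.

\noindent\textbf{Instance}: a length $n$ and a weight $c^\varrho_{ij}\in R$ for each $(\varrho,i,j)\in\Lambda$.

\noindent\textbf{Solution}: the value
\[
Z=\bigoplus_{x\in D^n}F(x),\qquad\text{where}\quad F(x)=\bigotimes_{(\varrho,i,j)\in\Lambda:\ x_{i:j}\in\varrho}c^\varrho_{ij}.
\]
\end{mdframed}

The minimization of~\eqref{eq:energy} with rational weights is called $PPM(\Gamma)$. It corresponds to $\cR=(\mathbb Q\cup\{+\infty\},\min,+)$. Its restriction to weights $c^\varrho_{ij}\le0$ is called $PPM^-(\Gamma)$. For $x\in D^s$, we let $F_s(x)$ be the product above taken over the triples with $j\le s$.

As in~\cite{T}, we count operations on weights. Our algorithms apply the same list of instructions at every position. This list depends only on $\Gamma$ and is built once, deterministically, in time polynomial in $d$ and $K$.

\section{The closure of $\Gamma$ and its zeta transform}

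For a predicate $\alpha$, let $*\alpha$ be the set of words having a suffix in $\alpha$. Let $\alpha|\beta$ be the predicate of arity $\max\{\ar\alpha,\ar\beta\}$ with $*(\alpha|\beta)=*\alpha\cap*\beta$, and let $\alpha^-$ be obtained from $\alpha$ by deleting the last coordinate. The nonempty predicate of arity $0$ is $\varepsilon$. All empty predicates are identified with $\emptyset$.

\begin{definition}[\cite{T}]
The closure $\clos$ is the smallest set of predicates that contains $\Gamma$ and is closed under $\alpha\mapsto\alpha^-$ and $(\alpha,\beta)\mapsto\alpha|\beta$.
\end{definition}

Put $\cL=\clos\setminus\{\emptyset\}$. Every $\alpha\in\cL$ is a cartesian product, and we write $\alpha[j]$ for its $j$-th factor \emph{from the right}. The operation $|$ aligns two products at their right ends and intersects their factors. We order $\cL$ by
\[
\alpha\le\beta\iff *\alpha\subseteq*\beta\iff \ar\alpha\ge\ar\beta\ \text{ and }\ \alpha[j]\subseteq\beta[j]\ \text{ for all } j\le\ar\beta .
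\]
The top element is $\varepsilon$. If $\alpha|\beta$ is nonempty, it is the greatest lower bound of $\alpha$ and $\beta$.

With the conventions $\varepsilon^-=\varepsilon$ and $\varepsilon[1]=D$, every word $x$, letter $a$ and $\gamma\in\cL$ satisfy
\begin{equation}\label{eq:step}
xa\in*\gamma\iff x\in*\gamma^-\ \text{ and }\ a\in\gamma[1].
\end{equation}
Let $\cl(x)$ be the meet of all $\gamma\in\cL$ with $x\in*\gamma$. Then $x\in*\gamma$ if and only if $\cl(x)\le\gamma$.

Set $c_s(\gamma)=c^\gamma_{s-\ar\gamma+1,s}$ if $\gamma\in\Gamma$ and $\ar\gamma\le s$, and $c_s(\gamma)=\mathds 1$ for the other $\gamma\in\cL$. For $x\in D^{s-1}$ and $a\in D$ we then have
\begin{equation}\label{eq:phi}
F_s(xa)=F_{s-1}(x)\otimes\phi_s(\cl(xa)),\qquad\text{where}\quad\phi_s(\alpha)=\bigotimes_{\gamma\ge\alpha}c_s(\gamma).
\end{equation}

The \emph{zeta transform} of a finite poset $P$ is the map $(\zeta_Pf)(\gamma)=\sum_{\alpha\le\gamma}f(\alpha)$. We identify it with its $0/1$ matrix.

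\begin{definition}
A \emph{program} for a $P\times P$ matrix $A$ has a register $\mathsf r(\alpha)$ for each $\alpha\in P$, and auxiliary registers that initially hold zero. It is a list of instructions $\mathsf r\leftarrow\mathsf r+\mathsf r'$, with $\mathsf r\ne\mathsf r'$, that turns every initial content $f\in\mathbb Z^P$ of the registers $\mathsf r(\alpha)$ into $Af$. A \emph{signed program} may also use $\mathsf r\leftarrow\mathsf r-\mathsf r'$. We let $T(P)$ be the least $t$ such that $\zeta_P$ has a program, and $\zeta_P^{-1}$ a signed program, of length at most $t$.
\end{definition}

A program is a product of elementary matrices whose $P\times P$ block is $A$. It can therefore be run in any commutative monoid, and a signed program in any abelian group. Reversing the list and exchanging the two registers in each instruction gives a program for the transpose of $A$. In particular, $\phi_s$ is the transpose of $\zeta_\cL$ applied to $c_s$ in the monoid $(R,\otimes,\mathds 1)$, so it costs at most $T(\cL)$ multiplications.

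From now on,
\[
\Delta=(dK)^{1/4},\qquad \Delta_*=\min\{\Delta,\ d\,l_{\max}\}.
\]
The next theorem is proved in Section~\ref{sec:zeta}.

\begin{theorem}\label{th:zeta}
For every simple language, $T(\cL)=\cO(K\Delta_*)$. Programs of this length can be constructed in time polynomial in $d$ and $K$.
\end{theorem}

\section{Algorithm for $PPM^-(\Gamma)$}

Let $W_s(\alpha)=\min\{F_s(x): x\in D^s\cap*\alpha\}$, with $\min\emptyset=+\infty$. The following lemma is the recurrence of~\cite{T}, unrolled along the order.

\begin{lemma}\label{lem:neg}
If all weights are non-positive, then for $s\ge1$
\begin{equation}\label{eq:neg}
W_s(\alpha)=\min_{\beta\le\alpha}\big(W_{s-1}(\beta^-)+\phi_s(\beta)\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $\beta\le\alpha$, $x\in D^{s-1}\cap*\beta^-$ and $a\in\beta[1]$. By~\eqref{eq:step}, $xa\in*\beta\subseteq*\alpha$. Since $\cl(xa)\le\beta$ and the weights are non-positive, $\phi_s(\cl(xa))\le\phi_s(\beta)$. Now~\eqref{eq:phi} gives $W_s(\alpha)\le F_{s-1}(x)+\phi_s(\beta)$.

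Conversely, take $xa\in D^s\cap*\alpha$ and let $\beta=\cl(xa)$. Then $\beta\le\alpha$ and $x\in*\beta^-$, so $F_s(xa)\ge W_{s-1}(\beta^-)+\phi_s(\beta)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Minimization with non-positive weights}\label{alg:neg}
\begin{algorithmic}[1]
\State $W_0(\varepsilon):=0$, and $W_0(\alpha):=+\infty$ for $\alpha\ne\varepsilon$
\For{$s=1,\dots,n$}
\State compute $\phi_s$ by the transposed program for $\zeta_\cL$, with the operation $+$
\State compute $W_s$ from~\eqref{eq:neg} by the program for $\zeta_\cL$, with the operation $\min$
\EndFor
\State \Return $W_n(\varepsilon)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:neg}
For a simple language, Algorithm~\ref{alg:neg} solves $PPM^-(\Gamma)$ with $\cO(nK\Delta_*)$ operations. In particular, $\cO(nd^{1/4}K^{5/4})$ operations suffice.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:neg}. One iteration takes at most $2T(\cL)+K$ operations, and Theorem~\ref{th:zeta} applies.
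\end{proof}

\section{Algorithm for $PPSS(\Gamma,\cR)$}

For $\beta\in\cL$ and $a\in D$, let $\delta(\beta,a)$ be the meet of all $\gamma\in\cL$ with $\beta\le\gamma^-$ and $a\in\gamma[1]$. By~\eqref{eq:step} this meet is nonempty, and $\cl(xa)=\delta(\cl(x),a)$ for every word $x$. Define
\[
M_s(\alpha)=\bigoplus_{x\in D^s:\ \cl(x)=\alpha}F_s(x),\qquad
U_s(\alpha)=\bigoplus_{x\in D^{s-1},\,a\in D:\ \cl(xa)=\alpha}F_{s-1}(x).
\]

\begin{lemma}\label{lem:rec}
For $s\ge1$ and $\alpha,\gamma\in\cL$ we have $M_s(\alpha)=\phi_s(\alpha)\otimes U_s(\alpha)$ and
\begin{align}
U_s(\alpha)&=\bigoplus_{(\beta,a):\ \delta(\beta,a)=\alpha}M_{s-1}(\beta),\label{eq:push}\\
(\zeta_\cL U_s)(\gamma)&=|\gamma[1]|\otimes(\zeta_\cL M_{s-1})(\gamma^-).\label{eq:ring}
\end{align}
Here $\zeta_\cL$ is taken with respect to $\oplus$, and a natural number $m$ stands for the sum of $m$ copies of $\mathds 1$.
\end{lemma}

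\begin{proof}
The first identity follows from~\eqref{eq:phi}. Grouping the words $x$ by $\beta=\cl(x)$ gives~\eqref{eq:push}. The left side of~\eqref{eq:ring} sums $F_{s-1}(x)$ over the pairs $(x,a)$ with $xa\in*\gamma$. By~\eqref{eq:step}, these are the pairs with $x\in*\gamma^-$ and $a\in\gamma[1]$, which gives the right side.
\end{proof}

Over a ring, \eqref{eq:ring} can be solved for $U_s$. For ordinary patterns this use of subtraction is due to~\cite{TK}.

\begin{algorithm}[ht]
\caption{The partition function over a commutative semiring}\label{alg:gen}
\begin{algorithmic}[1]
\State $M_0(\varepsilon):=\mathds 1$, and $M_0(\alpha):=\mathbb O$ for $\alpha\ne\varepsilon$
\For{$s=1,\dots,n$}
\State compute $\phi_s$ by the transposed program for $\zeta_\cL$, with the operation $\otimes$
\State compute $U_s$ from~\eqref{eq:push}; over a ring, use~\eqref{eq:ring} and the programs for $\zeta_\cL$, $\zeta_\cL^{-1}$ instead
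\State $M_s(\alpha):=\phi_s(\alpha)\otimes U_s(\alpha)$ for all $\alpha\in\cL$
\EndFor
\State \Return $\bigoplus_{\alpha\in\cL}M_n(\alpha)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\Gamma$ be simple. Algorithm~\ref{alg:gen} solves $PPSS(\Gamma,\cR)$
\begin{enumerate}
\item[(a)] with $\cO(nK(d+\Delta_*))$, hence $\cO\big(n(dK+d^{1/4}K^{5/4})\big)$, operations $\oplus,\otimes$ over every commutative semiring;
\item[(b)] with $\cO(nK\Delta_*)$, hence $\cO(nd^{1/4}K^{5/4})$, additions, subtractions and multiplications over every commutative ring.
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:rec}. Line 3 costs at most $T(\cL)$ operations and line 5 at most $K$. In~\eqref{eq:push} each pair $(\beta,a)$ occurs for exactly one $\alpha$, so line 4 costs at most $dK$. Over a ring, line 4 costs at most $2T(\cL)+K$, with the numbers $|\gamma[1]|$ as precomputed constants. Both bounds now follow from Theorem~\ref{th:zeta}.
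\end{proof}

\section{A bound on $T(\cL)$}\label{sec:zeta}

We split $\cL$ recursively, looking only at the last few factors of its members. If some letter is frequent in one of these factors, a split is cheap. If no letter is frequent, one part of the transform is a product of two sparse matrices. The remaining part depends only on prefixes, and there are few prefixes because all of them belong to $\cL$.

A unitriangular $0/1$ matrix with $z$ ones off the diagonal has a program of length $z$: in lower triangular form, update the registers from the last row to the first. Undoing these instructions gives a signed program of length $z$ for the inverse. When programs are composed, each receives fresh auxiliary registers.

\begin{definition}
A set $\cF\subseteq\cL$ is \emph{locally closed} if $\gamma|\gamma'\in\cF$ whenever $\gamma,\gamma'\in\cF$ have a common lower bound in $\cF$.
\end{definition}

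The set $\cL$ is locally closed. Up-sets and down-sets of a locally closed set are locally closed, because $\gamma|\gamma'$ lies between the common lower bound and $\gamma$. The next lemma is essentially one phase of the algorithm of~\cite{BHK}.

\begin{lemma}\label{lem:split}
Let $\cF$ be locally closed. Let $\cU$ be an up-set of $\cF$ such that $\gamma,\gamma'\in\cU$ and $\gamma|\gamma'\in\cF$ imply $\gamma|\gamma'\in\cU$, and let $\cV=\cF\setminus\cU$. Then $T(\cF)\le T(\cU)+T(\cV)+|\cV|$.
\end{lemma}

\begin{proof}
For $\alpha\in\cV$, the set of upper bounds of $\alpha$ in $\cU$ is closed under $|$. If it is nonempty, let $\alpha^+$ be its least element and execute $\mathsf r(\alpha^+)\leftarrow\mathsf r(\alpha^+)+\mathsf r(\alpha)$. After doing so for all $\alpha$, run the programs for $\zeta_\cU$ and $\zeta_\cV$. The result is correct on $\cV$, because $\cV$ is a down-set. It is correct at $\gamma\in\cU$, because $\alpha\le\gamma$ holds exactly when $\alpha^+$ exists and $\alpha^+\le\gamma$. For $\zeta_\cF^{-1}$, invert the stages in the opposite order.
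\end{proof}

The sparse factorization comes from the following lemma.

\begin{lemma}\label{lem:sparse}
Let $\cF$ be locally closed. Suppose that each $\gamma\in\cF$ is given a nonempty finite set $S(\gamma)$, that $\alpha\le\gamma$ implies $S(\alpha)\subseteq S(\gamma)$, and that no element lies in $S(\gamma)$ for more than $b$ members $\gamma$. Then
\[
T(\cF)\le(1+\Delta)|\cF|+\frac b\Delta\sum_{\gamma\in\cF}|S(\gamma)| .
\]
\end{lemma}

\begin{proof}
Put $\theta(\gamma)=b|S(\gamma)|/\Delta$. We partition $\cF$ into blocks by visiting its members in a linear extension of the order, from the bottom up. On visiting $\gamma$, let $A(\gamma)$ be the set of all $\alpha\le\gamma$ in $\cF$ that are not yet in a block. If $|A(\gamma)|>\theta(\gamma)$, then $A(\gamma)$ becomes a new block with \emph{pivot} $\gamma$.

Let $B_1,\dots,B_m$ be the blocks in order of creation, with pivots $\mu_1,\dots,\mu_m$, and let $B_{m+1}$ consist of the remaining members. For $j\le m$, the union $B_1\cup\dots\cup B_j$ is the down-set generated by $\mu_1,\dots,\mu_j$.

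Given $f$, define
\begin{equation}\label{eq:g}
g(\gamma)=\sum_{\alpha\in B_i,\ \alpha\le\gamma}f(\alpha)\qquad(\gamma\in B_i,\ i\le m+1).
\end{equation}
The block of $\gamma$ is not created before $\gamma$ is visited, so all $\alpha$ in this sum belong to $A(\gamma)$. The sets $A(\gamma)$ of the pivots are disjoint, and $|A(\gamma)|\le\theta(\gamma)$ for every other $\gamma$. Hence the sums~\eqref{eq:g} have at most $|\cF|+\sum_\gamma\theta(\gamma)$ terms in total.

For $\gamma\in B_i$, let $J(\gamma)$ be the set of $j<i$ such that some $\alpha\in B_j$ satisfies $\alpha\le\gamma$. Fix such $j$ and $\alpha$. Since $\alpha$ is a common lower bound of $\gamma$ and $\mu_j$, we have $\gamma|\mu_j\in\cF$. This element lies in $B_1\cup\dots\cup B_j$, as it is below $\mu_j$. It does not lie in the down-set $B_1\cup\dots\cup B_{j-1}$, as it is above $\alpha$. So $\gamma|\mu_j\in B_j$, and a member of $B_j$ is below $\gamma$ exactly when it is below $\gamma|\mu_j$. No member of a block after $B_i$ is below $\gamma$. Therefore
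\begin{equation}\label{eq:second}
(\zeta_\cF f)(\gamma)=g(\gamma)+\sum_{j\in J(\gamma)}g(\gamma|\mu_j).
\end{equation}
For $j$ and $\alpha$ as above, $\emptyset\ne S(\alpha)\subseteq S(\gamma)\cap S(\mu_j)$. A given $j$ thus belongs to $J(\gamma)$ for at most
\[
b\,|S(\mu_j)|=\Delta\,\theta(\mu_j)<\Delta|B_j|
\]
members $\gamma$, and so $\sum_\gamma|J(\gamma)|\le\Delta|\cF|$.

Equations~\eqref{eq:g} and~\eqref{eq:second} express $\zeta_\cF$ as a product of two unitriangular $0/1$ matrices. Adding the two counts gives the claim.
\end{proof}

Let $\cL_\ell$ be the \emph{layer} of members of $\cL$ of arity $\ell$. A \emph{mark} is a pair $e=(j,a)\in[\ell]\times D$, and $\gamma\in\cL_\ell$ \emph{carries} $e$ if $a\in\gamma[j]$. For $\cF\subseteq\cL_\ell$, let $\cF^e$ be the set of members that carry $e$. If $\cF$ is locally closed, then Lemma~\ref{lem:split} applies with $\cU=\cF^e$.

\begin{lemma}\label{lem:layer}
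If $\cF\subseteq\cL_\ell$ is locally closed, then $T(\cF)\le22\Delta|\cF|$.
\end{lemma}

\begin{proof}
Note that $\Delta>1$, and put $\kappa=2\Delta/\log\Delta\ge2$. Then
\begin{equation}\label{eq:kappa}
\min\{y,\Delta\}\le\kappa\log y\qquad\text{for all }y\ge2.
\end{equation}
This is clear for $y\ge\Delta$. For $2\le y\le\Delta$ it holds because $y/\log y\le\max\{2,\Delta/\log\Delta\}$.

We prove by induction on $v=|\cF|$, for all layers at once, that
\begin{equation}\label{eq:ind}
T(\cF)\le14\Delta v+\kappa v\log v ,
\end{equation}
where $0\log0=0$. This suffices, since $\log v\le\log K\le4\log\Delta$. If $v\le3$, then $T(\cF)\le\binom v2\le v$. Assume $v\ge4$.

Let $h=\min\{\ell,\lfloor4K/v\rfloor\}$, and let $\pi$ delete the last $h$ factors of a predicate. We claim that
\begin{equation}\label{eq:prefix}
|\pi\cF|\le v/4 .
\end{equation}
If $h=\ell$, then $\pi\cF=\{\varepsilon\}$. Otherwise, consider the $h+1$ families obtained from $\cF$ by deleting the last $0,1,\dots,h$ factors. They lie in different layers of $\cL$, by prefix closedness, and $\pi\cF$ is the smallest of them. Hence $|\pi\cF|\le K/(h+1)\le v/4$.

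Call a mark $(j,a)$ \emph{active} if $j\le h$ and some member of $\cF$ does not carry it. There are at most $dh\le4\Delta^4/v$ active marks.

\medskip\noindent\emph{Case 1: $|\cF^e|\ge v/\Delta$ for some active mark $e$.}
Apply Lemma~\ref{lem:split} with $\cU=\cF^e$. Both parts are nonempty; let $u\le v/2$ be the size of the smaller one. Whichever part that is, $|\cV|\le\Delta u$. By~\eqref{eq:kappa},
\[
|\cV|\le u\min\{v/u,\Delta\}\le\kappa u\log(v/u).
\]
The induction hypothesis gives
\[
T(\cF)\le14\Delta v+\kappa\big(u\log u+(v-u)\log(v-u)+u\log(v/u)\big)\le14\Delta v+\kappa v\log v .
\]

\medskip\noindent\emph{Case 2: $|\cF^e|<v/\Delta$ for every active mark $e$.}
Let $S(\gamma)$ be the set of active marks carried by $\gamma$. It is monotone in $\gamma$, and
\[
\sum_{\gamma\in\cF}|S(\gamma)|\le\frac{4\Delta^4}{v}\cdot\frac v\Delta=4\Delta^3 .
\]
Split $\cF$ into the down-set $\cF_0=\{\gamma:S(\gamma)=\emptyset\}$ and the up-set $\cF_1=\cF\setminus\cF_0$. Lemma~\ref{lem:sparse} with $b=v/\Delta$ gives
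\begin{equation}\label{eq:F1}
T(\cF_1)\le v+5\Delta v .
\end{equation}

If $\alpha\in\cF_0$ and $j\le h$, then $\alpha[j]=\bigcap_{\gamma\in\cF}\gamma[j]$. So $\pi$ is injective on $\cF_0$, and
\begin{equation}\label{eq:proj}
\alpha\le\gamma\iff\pi\alpha\le\pi\gamma\qquad(\alpha\in\cF_0,\ \gamma\in\cF).
\end{equation}
Let $\cH$ be the up-set of $\cF$ generated by $\cF_0$, and let $\cG=\pi\cH\subseteq\cL_{\ell-h}$. By~\eqref{eq:prefix}, both $\cF_0$ and $\cG$ have at most $v/4$ members.

The set $\cG$ is locally closed. Indeed, let $\beta,\gamma,\gamma'\in\cH$ satisfy $\pi\beta\le\pi\gamma$ and $\pi\beta\le\pi\gamma'$, and choose $\alpha\in\cF_0$ below $\beta$. By~\eqref{eq:proj}, $\alpha$ is below $\gamma$ and $\gamma'$. Hence $\gamma|\gamma'\in\cH$, and $(\pi\gamma)|(\pi\gamma')=\pi(\gamma|\gamma')\in\cG$.

We now compute $\zeta_\cF$ in three stages.
\begin{enumerate}
\item Apply $\zeta_{\cF_1}$ to the registers of $\cF_1$.
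\item Take auxiliary registers indexed by $\cG$. For each $\alpha\in\cF_0$, add $\mathsf r(\alpha)$ to the auxiliary register $\pi\alpha$. Apply $\zeta_\cG$ to these registers. For each $\gamma\in\cH\cap\cF_1$, add the auxiliary register $\pi\gamma$ to $\mathsf r(\gamma)$.
\item Apply $\zeta_{\cF_0}$ to the registers of $\cF_0$.
\end{enumerate}
By~\eqref{eq:proj}, stage 2 adds $\sum_{\alpha\in\cF_0,\,\alpha\le\gamma}\mathsf r(\alpha)$ to $\mathsf r(\gamma)$ for every $\gamma\in\cF_1$, so the result is correct. That stage has at most $T(\cG)+v$ instructions. Its effect on the registers of $\cF$ is inverted by repeating it, on fresh auxiliary registers, with the final additions replaced by subtractions. Inverting the three stages in the opposite order therefore gives $\zeta_\cF^{-1}$. By~\eqref{eq:F1} and the induction hypothesis,
\[
T(\cF)\le T(\cF_0)+T(\cG)+7\Delta v\le2\Big(14\Delta\frac v4+\kappa\frac v4\log v\Big)+7\Delta v ,
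\]
which implies~\eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zeta}]
In any locally closed set, the members of arity at most $\ell$ form a set $\cU$ as in Lemma~\ref{lem:split}. Consider a union of consecutive layers with $v$ members. Two splits, of total cost at most $2v$, separate its median layer from the parts of smaller and of larger arity. Each of these parts has at most $v/2$ members. Recursing and applying Lemma~\ref{lem:layer}, we get
\[
T(\cL)\le2K(1+\log K)+\sum_\ell T(\cL_\ell)\le2K(1+4\log\Delta)+22\Delta K=\cO(K\Delta).
\]

For the other bound, separate the layers by $l_{\max}$ splits. Then take the marks in $[l_{\max}]\times D$ one at a time, and split every current part for which the mark is defined. Each round costs at most $K$, and at the end no part has more than one member. Thus $T(\cL)\le(d+1)l_{\max}K$.

Finally, $l_{\max}<K$, so $\cL$ can be generated from $\Gamma$ in time polynomial in $d$ and $K$. Each step of the recursion takes polynomial time. It replaces a family by two strictly smaller families of no larger total size, so there are $\cO(K)$ steps.
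\end{proof}

\section{Examples of languages that attain the bounds}

In this section $K$ is a prescribed upper bound on $|\clos|$.

A \emph{semiring circuit} has binary gates $\oplus$ and $\otimes$, one input node for each variable $c^\varrho_{ij}$, and possibly constant inputs. Its size is the number of gates. We call it \emph{correct} if it computes $Z$ in at least one of two senses:
\begin{itemize}
\item over $(+,\times)$, with positive constants, for all positive rational weights;
\item over $(\min,+)$, with rational constants, for all rational weights.
\end{itemize}
The constant $\mathbb O$ can always be eliminated, so this covers every circuit that works over all commutative semirings, including the one of Theorem~\ref{th:main}(a).

A \emph{derivation} at a node is a tree obtained by unfolding the circuit from that node, keeping one child of each $\oplus$-gate and both children of each $\otimes$-gate. Its monomial is the product of the variables at its leaves, and we say that the node \emph{produces} this monomial.

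Suppose that a vertex of a derivation at the output is a copy of a node $g$. The monomial of the derivation factors as $I\cdot O$, where the \emph{inner monomial} $I$ comes from the subtree of that vertex. We call $O$ a \emph{context} of $g$. For $x\in D^n$, let $\mon(x)$ be the square-free monomial $\prod_{x_{i:j}\in\varrho}c^\varrho_{ij}$. The following facts are standard; compare~\cite{JS}.

\begin{lemma}\label{lem:exchange}
The output of a correct circuit produces exactly the monomials $\mon(x)$, $x\in D^n$. If a node produces $I$ and has a context $O$, then $IO=\mon(x)$ for some $x$.
\end{lemma}

\begin{proof}
Over $(+,\times)$, the circuit computes $Z$ as a polynomial, and nothing cancels. Over $(\min,+)$, it computes $\min_m(b_m+\langle m,c\rangle)$, where $m$ ranges over the exponent vectors of the produced monomials and the $b_m$ are constants. Replace $c$ by $tc$, divide by $t$ and let $t\to\infty$. This shows that the produced vectors have the same convex hull as the exponent vectors of the $\mon(x)$. The latter are $0/1$ vectors, so all of them are vertices of the hull, and the hull has no other integer points. The two sets therefore coincide.

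The second statement follows by substituting a derivation of $I$ into a derivation that exhibits the context $O$.
\end{proof}

\subsection{Languages from projective planes}\label{sec:plane}

\begin{theorem}\label{th:lb1}
For all integers $2\le d\le K$ there is a simple language $\Gamma$ with $|D|=d$ and $|\clos|\le K$ such that, for every $n\ge2l_{\max}$, every correct circuit has size $\Omega(nd^{1/4}K^{5/4})$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $D=\{0,\dots,d-1\}$. For bounded $K$ we take $\Gamma=\{\{1\}\}$, whose closure has two members and which needs at least $n-1$ gates. So assume that $K$ is large.

\medskip\noindent\emph{The language.}
Let $q$ be the largest prime with $N:=q^2+q+1\le\sqrt{dK}/200$. Then $q\ge3$, and $q=\Theta((dK)^{1/4})$ by Bertrand's postulate. Let $h$ be the largest integer with $36N2^h\le K$. Since $d\le K$, we have $h\ge0$, and $N2^h>K/72$.

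The projective plane of order $q$ has $N$ points and $N$ lines. Each point lies on $q+1$ lines, and two lines have exactly one common point. Put $m=\lceil N/(d-1)\rceil$ and identify the points with distinct pairs in $[m]\times(D\setminus\{0\})$. For a set $X$ of points let $\Omega_j(X)=\{0\}\cup\{a:(j,a)\in X\}$. For a \emph{tag} $\tau\in\{0,1\}^h$ let
\[
\varrho(X,\tau)=\{1\}\times\{1\}\times\prod_{j=1}^m\big(\{0\}\times\Omega_j(X)\big)\times\prod_{i=1}^h\big(\{0\}\times\{\tau_i\}\big).
\]
The language $\Gamma$ consists of the predicates $\varrho(\sigma,\tau)$, where $\sigma$ is a line.

\medskip\noindent\emph{The closure.}
Let $Q$ consist of all prefixes, including $\varepsilon$, of the predicates $\varrho(X,\tau)$ with $X$ a line, a single point or empty. Then
\[
|Q|\le(2N+1)(2m+3+3\cdot2^h)\le15Nm+9N2^h .
\]
Let $\alpha,\beta\in Q$. If their arities are equal, then $\alpha|\beta\in Q\cup\{\emptyset\}$. If $\ar\alpha>\ar\beta\ge2$, then $\alpha|\beta=\emptyset$. Indeed, one of the two initial factors $\{1\}$ of $\beta$ is aligned with an odd position $\ge3$ of $\alpha$, counted from the left, and the factor there is $\{0\}$. The only member of $Q$ of arity $1$ is $\{1\}$.

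The operation $|$ is associative, commutative and idempotent, so the set $Q\cup\{\alpha|\{1\}:\alpha\in Q\}\cup\{\emptyset\}$ is closed under it. This set is also prefix closed, since a nonempty $\alpha|\{1\}$ has the prefix $\alpha^-$. It has at most $2|Q|$ members, because $\varepsilon|\{1\}\in Q$. Using $m\le2N/d+1$, we obtain
\[
|\clos|\le60N^2/d+30N+18N2^h\le K .
\]

\medskip\noindent\emph{The monomials.}
Index the variables by triples $(\sigma,\tau,s)$, where $s\in[n-l_{\max}+1]$ is the starting position. For a point $p$, let the \emph{pencil} $P(p,\tau,s)$ be the product of the $q+1$ variables $(\sigma,\tau,s)$ with $p\in\sigma$.

Fix a word $x$ and a position $s$. If $\mon(x)$ has variables with start $s$, then they have a common tag. Their lines are exactly the lines containing the set of points that $x$ spells by nonzero letters in the slots $\Omega_j$. Consequently:
\begin{equation}\label{eq:pencil}
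\text{the variables of $\mon(x)$ with start $s$ number $0$, $1$ or $N$, or they form a pencil.}
\end{equation}
Moreover, every pencil $P(p,\tau,s)$ is equal to some $\mon(x)$. For $p=(j,a)$, write $11$ at positions $s,s+1$, the letter $a$ in the $j$-th slot, the tag $\tau$ in its place, and $0$ everywhere else. This word contains $11$ only once.

\medskip\noindent\emph{Counting gates.}
Fix a derivation of each pencil at the output. It has exactly $q$ \emph{branching} vertices, that is, $\otimes$-vertices with variables in both subtrees. Their inner monomials are distinct and have degree at least $2$. Their sets of variables are pairwise nested or disjoint, so at most one has degree $q+1$ and at most one has degree $q$. Call the other branching vertices \emph{middle}. There are at least $q-2$ of them. For each, both the inner monomial and the context have degree between $2$ and $q-1$.

Suppose that two middle vertices, with factorizations $P(p,\tau,s)=IO$ and $P(p',\tau',s')=I'O'$, are copies of the same gate. By Lemma~\ref{lem:exchange}, $I'O=\mon(x)$ for some $x$. This monomial has at least $2$ and at most $2q-2<N$ variables with start $s$. By~\eqref{eq:pencil} they form a pencil. Since $\deg O<q+1$, some of them come from $I'$, so $s'=s$ and $I'O$ is itself a pencil.

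A pencil is determined by any two of its variables. Hence $I'O=P(p,\tau,s)=P(p',\tau',s')$, and $I'=I$. The two vertices thus lie in the same derivation and have the same inner monomial, so they coincide.

Distinct middle vertices therefore give distinct gates, and the size is at least
\[
(n-l_{\max}+1)\,N2^h\,(q-2)\ \ge\ \frac n2\cdot\frac K{72}\cdot(q-2)=\Omega(nd^{1/4}K^{5/4}).\qedhere
\]
\end{proof}

\subsection{Languages from unambiguous DNFs}

A DNF is \emph{unambiguous} if no input satisfies two of its terms. For a Boolean function $f$, let $\mathrm{UC}_1(f)$ be the least width of an unambiguous DNF for $f$, and let $\mathrm C_0(f)$ be the least width of a CNF for $f$. We use the following published result.

\begin{lemma}[\cite{G}; see also {\cite[Theorem 1]{BBGJK}}]\label{lem:dnf}
There are a constant $c>1$ and a sequence of Boolean functions $f$ with $\mathrm C_0(f)\to\infty$ and $\mathrm C_0(f)=\Omega(\mathrm{UC}_1(f)^c)$. In particular, the ratio $\mathrm C_0(f)/\mathrm{UC}_1(f)$ is unbounded.
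\end{lemma}

Fix $0<\eta\le1$. Fix also a nonconstant $f:\{0,1\}^t\to\{0,1\}$ that has an unambiguous DNF of width $w$ and satisfies $w\le\eta r/2$, where $r=\mathrm C_0(f)\le t$. In the rest of this section, implied constants may depend on $\eta$.

Since $f$ has no CNF of width $r-1$, it has a $0$-input on which no $r-1$ bits force the value $0$. After negating variables we may assume that this input is $0^t$. Thus $f(0^t)=0$, and
\begin{equation}\label{eq:cert}
\text{for every $J\subseteq[t]$ with $|J|<r$, some $z\in f^{-1}(1)$ vanishes on $J$.}
\end{equation}

Let $p\ge t$ be a prime, and regard $[t]$ as a subset of $\mathbb F_p$. Let $X$ be the set of the $p^r$ polynomials of degree less than $r$ over $\mathbb F_p$, and let $A\subseteq X$ be any set of size $p^{r-w}$. Given maps $g_a:[t]\times\mathbb F_p\to\{0,1\}$ for $a\in A$, put
\[
z(\xi,a)=\big(g_a(i,\xi(i))\big)_{i\in[t]}\qquad(\xi\in X,\ a\in A).
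\]
Call the pair $(\xi,a)$ \emph{free} if $f(z(\xi,a))=0$, and \emph{critical} if $z(\xi,a)=0^t$. Critical pairs are free.

\begin{lemma}\label{lem:gadget}
Let $k=\lceil2^t(2r\ln p+t+1)\rceil$. The maps $g_a$ can be chosen so that:
\begin{enumerate}
\item[(i)] at least $2^{-t-1}|X||A|$ pairs are critical;
\item[(ii)] if all pairs of $X'\times A'\subseteq X\times A$ are free, then at most $t!\,k^t$ elements $\xi\in X'$ lie in $k$ or more critical pairs of $X'\times A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values of all $g_a$ independently and uniformly. The fraction of critical pairs is at most $1$ and has mean $2^{-t}$. So (i) holds with probability at least $2^{-t-1}$.

Identify $\xi$ with its graph $\{(i,\xi(i)):i\in[t]\}$. Graphs of distinct polynomials have fewer than $r$ common elements. The sunflower lemma~\cite{ER} states that among more than $t!(k-1)^t$ sets of size $t$ there are $k$ sets whose pairwise intersections all equal one set, the core.

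If (ii) fails, then the elements counted there include a sunflower $\xi_1,\dots,\xi_k$. Take distinct $a_1,\dots,a_k\in A'$ that form critical pairs with $\xi_1$. Then every $g_{a_j}$ vanishes on the core, and all $k^2$ pairs $(\xi_i,a_j)$ are free.

We bound the probability of this event for a fixed sunflower and fixed $a_1,\dots,a_k$. The core occupies a set $J$ of fewer than $r$ coordinates, and the graphs are disjoint outside the core. Conditioned on the $g_{a_j}$ vanishing on the core, the $k^2$ vectors $z(\xi_i,a_j)$ are therefore independent and uniform among the vectors that vanish on $J$. By~\eqref{eq:cert}, all the pairs are free with probability at most $(1-2^{-t})^{k^2}$.

There are at most $p^{2rk}$ choices of the $\xi_i$ and $a_j$. Hence (ii) fails with probability at most
\[
\exp\big(2rk\ln p-2^{-t}k^2\big)\le e^{-k(t+1)}<2^{-t-1},
\]
and some choice satisfies both (i) and (ii).
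\end{proof}

\begin{theorem}\label{th:lb2}
Fix $\eta>0$. For all integers $2\le d\le K$ there is a simple language $\Gamma$ with $|D|=d$ and $|\clos|\le K$ such that, for every $n\ge2l_{\max}$, every correct circuit has size $\Omega(nd^{1-\eta}K)$. The implied constant depends only on $\eta$.
\end{theorem}

\begin{proof}
We may assume $\eta\le1$. For bounded $d$ the claim follows from Theorem~\ref{th:lb1}, so let $d$ be large. Let $p$ be the largest prime with $2^{t+2}p^r\le d$, and let $h\ge0$ be the largest integer with $2^{h+t+2}p^r\le K$. Then $p\ge t$, $p^r=\Theta(d)$ and $2^hp^r=\Theta(K)$. Fix maps $g_a$ as in Lemma~\ref{lem:gadget}. Let $D$ contain $X$ and a letter $\#\notin X$, and name two elements of $X$ as $0$ and $1$.

\medskip\noindent\emph{The language.}
A \emph{flat} is a nonempty set of the form $\{\xi\in X:\xi(i)=b_i\text{ for all }i\in J\}$ with $J\subseteq[t]$. For each $J$ these sets partition $X$, so there are at most $2^tp^r$ flats. The set $X$ and its singletons are flats, and so is every nonempty intersection of flats.

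For $a\in A$, let $\Phi_a$ consist of the flats in which $J$ is the set of variables of a term of the DNF and the bits $g_a(i,b_i)$, $i\in J$, satisfy that term. There are at most $2^t$ satisfiable terms, so $|\Phi_a|\le2^tp^w$. The union of $\Phi_a$ is the set of $\xi$ for which $(\xi,a)$ is not free. The flats in $\Phi_a$ are pairwise disjoint, because the DNF is unambiguous.

For $\tau\in\{0,1\}^h$ let $H_\tau=\{\#\}\times\{\tau_1\}\times\dots\times\{\tau_h\}$. The language $\Gamma$ consists of the predicates
\[
H_\tau\times\{\xi\},\qquad H_\tau\times X\times\{a\},\qquad H_\tau\times\Omega\times\{a\}
\]
for all $\tau$, $\xi\in X$, $a\in A$ and $\Omega\in\Phi_a$. Thus $l_{\max}=h+3$.

\medskip\noindent\emph{The closure.}
Consider the set formed by $\emptyset$, the prefixes of the $H_\tau$ (including $\varepsilon$), the predicates $H_\tau\times\Omega$ for all flats $\Omega$, and the members of $\Gamma$ of arity $h+3$. It contains $\Gamma$ and is prefix closed. The letter $\#$ occurs only in first factors, so members of different positive arities have an empty meet. Meets of members of equal arity stay in the set; for arity $h+3$ this uses the disjointness of $\Phi_a$. Hence
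\[
|\clos|\le1+2^{h+1}+2^h\big(2^tp^r+p^{r-w}(1+2^tp^w)\big)\le2^{h+t+2}p^r\le K .
\]

\medskip\noindent\emph{The monomials.}
For $s\in[n-l_{\max}+1]$, let $y_{\tau,s,\xi}$ and $u_{\tau,s,a}$ be the variables of $H_\tau\times\{\xi\}$ and $H_\tau\times X\times\{a\}$ with start $s$. We claim that
\begin{equation}\label{eq:deg2}
y_{\tau,s,\xi}\,u_{\tau',s',a}\ \text{ equals some }\mon(x)\iff(\tau,s)=(\tau',s')\ \text{ and }(\xi,a)\text{ is free.}
\end{equation}
If $\mon(x)$ contains $u_{\tau',s',a}$, then it contains $y_{\tau',s',\xi'}$, where $\xi'$ is the letter preceding $a$. If $(\xi',a)$ is not free, it also contains a variable of the third kind. This proves one direction. For the other, write $\#\tau\xi a$ from position $s$ and $0$ everywhere else.

\medskip\noindent\emph{Counting gates.}
Below, $y$ and $u$ range over the variables of the first and second kind. Call $(y_{\tau,s,\xi},u_{\tau,s,a})$ critical if $(\xi,a)$ is critical. With each node $g$ of the circuit associate two rectangles:
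\begin{align*}
R_1(g)&=\{y: g\text{ produces }y\}\times\{u: u\text{ is a context of }g\},\\
R_2(g)&=\{y: y\text{ is a context of }g\}\times\{u: g\text{ produces }u\}.
\end{align*}
By Lemma~\ref{lem:exchange} and~\eqref{eq:deg2}, a nonempty rectangle involves a single $(\tau,s)$ and consists of free pairs. Say that $y$ is \emph{heavy} in a rectangle if it lies in at least $k$ critical pairs of that rectangle. By Lemma~\ref{lem:gadget}(ii), each rectangle has at most $t!\,k^t$ heavy variables.

For each critical pair $(y,u)$ fix a derivation of $yu$ at the output. The top vertex of the path between the leaves $y$ and $u$ is a $\otimes$-vertex. List the rectangles $R_1$ along this path from the leaf $y$ up to a child of the top vertex. Continue with the rectangles $R_2$ from the other child down to the leaf $u$. Every listed rectangle contains $(y,u)$. The last one has a single column, so $y$ is not heavy in it.

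Consider the first rectangle of the list in which $y$ is not heavy. For each $y$, there are fewer than $k$ critical pairs for which this is the initial rectangle $R_1(y)$. In every other case, charge $(y,u)$ to the ordered pair formed by the preceding rectangle and this one. An ordered pair of rectangles is charged at most $t!\,k^{t+1}$ times: $y$ is heavy in the first rectangle, and the second then leaves fewer than $k$ choices of $u$.

Each charged pair has one of the forms
\[
(R_1(g'),R_1(g)),\qquad (R_1(g'),R_2(g'')),\qquad (R_2(g),R_2(g')),
\]
where $g$ is a gate and $g',g''$ are its children in either order. So there are at most six such pairs per gate. Let $Y=(n-l_{\max}+1)2^hp^r=\Omega(nK)$ be the number of variables $y$, and let $C$ be the size of the circuit. By Lemma~\ref{lem:gadget}(i),
\[
2^{-t-1}p^{r-w}\,Y\le kY+6\,t!\,k^{t+1}C .
\]
Since $k=\cO(\log d)$ and $p^{r-w}=\Omega(d^{1-\eta/2})$, this gives $C=\Omega(nKd^{1-\eta})$ for large $d$.
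\end{proof}

\begin{remark}
The range $d>K$ behaves like $d=K$. Merging equal terms in~\eqref{eq:push}, with their multiplicities as constants, and evaluating $\phi_s$ directly gives $\cO(nK^2)$ operations for every $d$. The proof of Theorem~\ref{th:lb2} allows unused letters, so it gives $\Omega(nK^{2-\eta})$ for every $d\ge K$.
\end{remark}

\section{Conclusions}

For simple languages, the bound $\cO(nd^2K^2)$ of~\cite{T} can be replaced by $\cO\big(n(dK+d^{1/4}K^{5/4})\big)$. The first term pays for passing messages to the next position, and the second for collecting the weights of the matched predicates. Among semiring circuits, the worst-case complexity is $\Theta(nd^{1/4}K^{5/4})$ for $2\le d\le K^{1/3}$, and $nKd^{1-o(1)}$ for $K^{1/3}\le d\le K$. Together, Theorems~\ref{th:main}(b) and~\ref{th:lb2} show that subtraction saves a polynomial factor on large domains.

The lower bounds do not apply to algorithms that subtract, divide or branch on the weights, nor to $PPM^-(\Gamma)$. We do not know whether the bound $\cO(nd^{1/4}K^{5/4})$ can be improved polynomially in those settings. Languages that are not simple are not treated here.

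\begin{thebibliography}{99}

\bibitem{AC} A.~V. Aho and M.~J. Corasick. Efficient string matching: an aid to bibliographic search. \emph{Communications of the ACM} 18(6), 1975.

\bibitem{BBGJK} K.~Balodis, S.~Ben-David, M.~G\"o\"os, S.~Jain and R.~Kothari. Unambiguous DNFs and Alon--Saks--Seymour. In \emph{FOCS}, 2021. arXiv:2102.08348.

\bibitem{BHK} A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, M.~Koivisto, J.~Nederlof and P.~Parviainen. Fast zeta transforms for lattices with few irreducibles. \emph{ACM Transactions on Algorithms} 12(1), Article 4, 2015.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society} 35, 1960.

\bibitem{G} M.~G\"o\"os. Lower bounds for clique vs.\ independent set. In \emph{FOCS}, 2015.

\bibitem{JS} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM} 29(3), 1982.

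\bibitem{JSe} S.~Jukna and I.~Sergeev. Complexity of linear Boolean operators. \emph{Foundations and Trends in Theoretical Computer Science} 9(1), 2013.

\bibitem{KKW} P.~Kaski, J.~Kohonen and T.~Westerb\"ack. Fast M\"obius inversion in semimodular lattices and ER-labelable posets. \emph{Electronic Journal of Combinatorics} 23(3), P3.26, 2016.

\bibitem{KP} N.~Komodakis and N.~Paragios. Beyond pairwise energies: efficient optimization for higher-order MRFs. In \emph{CVPR}, 2009.

\bibitem{LMMPZ} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi and J.~Zhang. Lifting with sunflowers. In \emph{ITCS}, 2022.

\bibitem{N} E.~I. Nechiporuk. On a Boolean matrix. \emph{Problemy Kibernetiki} 21, 1969.

\bibitem{PKP} S.~Papay, R.~Klinger and S.~Pad\'o. Regular-pattern-sensitive CRFs for distant label interactions. arXiv:2411.12484, 2024.

\bibitem{STV} S.~H. S{\ae}ther, J.~A. Telle and M.~Vatshelle. Solving MaxSAT and \#SAT on structured CNF formulas. In \emph{SAT}, 2014. arXiv:1402.6485.

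\bibitem{T} R.~Takhanov. Computing a partition function of a generalized pattern-based energy over a semiring. arXiv:2305.17526, 2023.

\bibitem{TK} R.~Takhanov and V.~Kolmogorov. Inference algorithms for pattern-based CRFs on sequence data. In \emph{ICML}, 2013. arXiv:1210.0508.

\bibitem{Ye} N.~Ye, W.~S. Lee, H.~L. Chieu and D.~Wu. Conditional random fields with high-order features for sequence labeling. In \emph{NIPS}, 2009.

\end{thebibliography}

\end{document}
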